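\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\dcube}{\textsc{D-Cube}}

\begin{document}
\title{Proving the Accuracy of Dense-Subtensor Mining\\ via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does deleting the light slices of a tensor, many at a time, uncover a dense subtensor? Must we know anything about the densest subtensor to explain it?
Shin, Hooi, Kim, and Faloutsos proved that their algorithm \dcube, with threshold $\theta\ge1$, is a $\theta N$-approximation on $N$-way tensors. Their proof derives a structural property of an optimal subtensor and applies it in the first iteration that touches that subtensor.

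We replace both steps by one union bound, a stripped-down form of Charikar's counting argument for graphs. The resulting proof is (1) {\bf Short}: it has two displayed lines and no lemma, (2) {\bf Complete}: it covers every $N$, every $\theta\ge1$, and all nonnegative entries, and (3) {\bf Sharp}: omitting $N-1$ terms from the union bound gives the exact worst-case ratio against subtensors of each size.
\end{abstract}

\section{Introduction}

How little does it take to prove that a peeling algorithm finds a dense subtensor?

\dcube{} \cite{dcube} searches for dense subtensors in data stored on disk. To save passes over the data, each iteration picks one dimension and deletes all of its slices whose mass is at most $\theta$ times the average. The main theorem about it \cite[Theorem~3]{dcube} concerns the policy of always picking a largest dimension: the output then has at least $1/(\theta N)$ of the optimal arithmetic average mass.

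The reason fits in two sentences. \emph{No deleted slice weighs more than $\theta$ times the density of the output. A subtensor with $s$ attribute values is covered by $s$ deleted slices.} As Table~\ref{tab:compare} shows, the other steps of the original proof can be dropped.

\begin{table}[ht]
\centering
\caption{\label{tab:compare}Steps in the two proofs of the $\theta N$-approximation guarantee.}
\begin{tabular}{l|c|c}
\toprule
 & Shin et al.\ \cite{dcube} & {\bf This paper}\\
\midrule
Bound the mass of a deleted slice & \checkmark & \checkmark\\
Compare an optimum with its one-value deletions & \checkmark & \\
Solve for a lower bound on the slices of the optimum & \checkmark & \\
Locate the first iteration that touches the optimum & \checkmark & \\
Transfer the lower bound to the current subtensor & \checkmark & \\
Add up the deleted slices & & \checkmark\\
\bottomrule
\end{tabular}
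\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item {\bf Short:} We prove the guarantee directly from the definitions, without using optimality (Theorem~\ref{thm:main}).
\item {\bf Complete:} The algorithm, the hypotheses, and the constant are those of \cite{dcube}. No outside result is invoked.
\item {\bf Sharp:} For $N\ge2$, the worst-case ratio against subtensors with $s\ge N$ attribute values is exactly $\theta N(s-N+1)/s$ (Theorems~\ref{thm:refined} and~\ref{thm:tight}). This supplement is not needed for the main proof.
\end{itemize}

\subsection{Related Work}

{\bf Proofs by Optimality.} A standard analysis of peeling in graphs shows that a densest subgraph has large minimum degree and then examines the first of its vertices to be deleted; see \cite{khuller}, \cite[Lemma~3]{bahmani}, and \cite[Theorem~3]{survey}. The same pattern is used for tensor streams \cite[Lemmas~3.2 and~3.3]{alert} and hypergraphs \cite[Theorems~4 and~5]{zhou}. It is also the pattern of \cite{dcube}, the only earlier proof of Theorem~\ref{thm:main} that we know.

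{\bf Proofs by Counting.} The closest work is Charikar's \cite{charikar}, and the idea behind our proof is his. He assigns each edge of a graph to the endpoint deleted first and bounds the optimal density by the largest load of a vertex. Bahmani et al.\ \cite[Lemma~12]{bahmani} apply this to batch deletion in directed graphs, choosing the side to peel by cardinality. The same count gives the folklore fact that large average degree forces a subgraph of large minimum degree. In polymatroid form, it enters analyses of iterated peeling \cite{cqt,chen}.

{\bf Refined Bounds and Bad Instances.} Duong et al.\ \cite{duong} sharpened the density guarantee for greedy subtensor detection, and Theorem~\ref{thm:refined} is a refinement in that spirit. Gudapati et al.\ \cite{gudapati} used a star padded with disjoint edges to show that the factor $2$ for graphs is tight. Theorem~\ref{thm:tight} adapts their instance to weighted tensors and batch deletion.

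\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:proof} contains the algorithm and the entire proof of the guarantee. Section~\ref{sec:results} settles its sharpness, and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries and Problem Definition}
\label{sec:prelim}

\subsection{Notations and Concepts}
Let $\R_1,\dots,\R_N$ be finite sets of \emph{attribute values}, made disjoint by tagging each value with its dimension. An $N$-way tensor is given as a finite relation $\R$. Each tuple $t\in\R$ has one value from each $\R_n$ and a real measure $t[X]\ge0$. The \emph{mass} of a set $T$ of tuples is $M_T=\sum_{t\in T}t[X]$.

A \emph{subtensor} $\B$ is specified by subsets $\B_n\subseteq\R_n$. Its value set is $V(\B)=\B_1\cup\dots\cup\B_N$, and its tuples are those of $\R$ whose $N$ values all lie in $V(\B)$. The \emph{slice} $\B(a)$ consists of the tuples of $\B$ that have the value $a$. For each $n$, the slices $\B(a)$ with $a\in\B_n$ partition the tuples of $\B$.

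\subsection{Density Measure}
\begin{definition}[Arithmetic Average Mass, as in \cite{dcube}]
The density of a subtensor $\B$ is
\[
\rho(\B)=\frac{M_\B}{\frac1N\sum_{n=1}^N|\B_n|}=\frac{N M_\B}{|V(\B)|},
\]
with $\rho(\B)=0$ if $V(\B)=\emptyset$.
\end{definition}

\subsection{Problem Definition}
\begin{problem}[Approximately Densest Subtensor]
{\bf (1) Given:} a relation $\R$ and a factor $c\ge1$, {\bf (2) Find:} a subtensor $\tilde\B$ such that $\rho(\Sub)\le c\,\rho(\tilde\B)$ for every subtensor $\Sub$ of $\R$.
\end{problem}

\section{Proposed Proof}
\label{sec:proof}

We recall the algorithm, prove that it achieves $c=\theta N$, and compare the proof with earlier ones.

\subsection{Algorithm}
Algorithm~\ref{alg} is Algorithm~2 of \cite{dcube} with density $\rho$ and the maximum cardinality policy. Ties are broken arbitrarily. We leave out two storage details that do not affect the output: the original erases tuples from disk once per iteration, and it recovers $\tilde\B$ from the deletion order.

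\begin{algorithm}[ht]
\caption{Single-subtensor detection in \dcube{} \cite{dcube}}
\label{alg}
\DontPrintSemicolon
\KwIn{relation $\R$, threshold $\theta\ge1$}
$\B\leftarrow\R$, \ $\tilde\B\leftarrow\R$\label{l:init}\;
\While{$V(\B)\ne\emptyset$}{
  choose $i$ with $|\B_i|$ largest\label{l:dim}\;
  $D\leftarrow\{a\in\B_i : M_{\B(a)}\le\theta M_\B/|\B_i|\}$\label{l:select}\;
  \For{$a\in D$, {\normalfont lightest slice first,}}{
    delete the value $a$ and the slice $\B(a)$ from $\B$\label{l:delete}\;
    \lIf{$\rho(\B)>\rho(\tilde\B)$}{$\tilde\B\leftarrow\B$\label{l:best}}
  }
}
\Return{$\tilde\B$}
\end{algorithm}

The algorithm terminates because a lightest slice weighs at most the average, so $D$ is never empty. Slices in one dimension are disjoint, so a slice selected in line~\ref{l:select} is unchanged until line~\ref{l:delete} deletes it.

\subsection{Analyses}

\subsubsection{Accuracy Guarantee}
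Taking $\Sub$ to be a densest subtensor in the following statement gives Theorem~3 of \cite{dcube}.

\begin{theorem}[$\theta N$-Approximation Guarantee]
\label{thm:main}
The output $\tilde\B$ of Algorithm~\ref{alg} satisfies $\rho(\Sub)\le\theta N\rho(\tilde\B)$ for every subtensor $\Sub$ of $\R$.
\end{theorem}

\begin{proof}
Let $T_a$ be the slice deleted with the value $a$. At the moment $a$ is selected,
\begin{equation}
\label{eq:slice}
M_{T_a}\;\le\;\theta\,\frac{M_\B}{|\B_i|}\;\le\;\theta\,\rho(\B)\;\le\;\theta\,\rho(\tilde\B),
\end{equation}
because $a\in D$ (line~\ref{l:select}), $|\B_i|$ is at least the mean of the $|\B_n|$ (line~\ref{l:dim}), and $\tilde\B$ is the densest subtensor visited (lines~\ref{l:init} and~\ref{l:best}). Every tuple of $\Sub$ is eventually deleted with one of its own values, and measures are nonnegative, so
\begin{equation}
\label{eq:cover}
M_\Sub\;\le\;\sum_{a\in V(\Sub)}M_{T_a}\;\le\;|V(\Sub)|\cdot\theta\,\rho(\tilde\B).
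\end{equation}
By the definition of $\rho(\Sub)$, this is the claim.
\end{proof}

\begin{example}[A Small Matrix]
Let $N=2$ and $\theta=1$, and give the tuples $(u,x)$, $(u,y)$, $(v,x)$, $(w,y)$ the measures $4,3,2,1$. If ties go to the first dimension, the values are deleted in the order $w,v,y,u,x$, with slices of mass $1,2,3,4,0$. None of these exceeds $14/3$, the density of the output $\{u\}\times\{x,y\}$. For $\Sub=\{u,v\}\times\{x\}$, Eq.~\eqref{eq:cover} reads $6\le4+2+0\le3\cdot\frac{14}{3}$.
\end{example}

\subsubsection{Theoretical Comparison with Earlier Proofs}
Eq.~\eqref{eq:slice} only reads off the rules of the algorithm, and its three inequalities also occur in \cite{dcube}. All the rest of that proof is replaced by the first inequality of Eq.~\eqref{eq:cover}. We need no extremal subtensor, no distinguished iteration, and no algebra on ratios.

Charikar's argument \cite{charikar} constructs an edge assignment and then bounds the optimum by its largest load, either through a separate lemma or through linear programming duality \cite[Section~2.2.1]{survey}. Eq.~\eqref{eq:cover} is the same count, applied directly to the slices that the algorithm deletes. Relative to that argument for graphs, our saving is one of presentation, and we claim no new counting principle. The contribution is that this count alone proves the full tensor theorem.

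\section{Results and Discussion}
\label{sec:results}

Two questions remain about so crude a bound:
\begin{itemize}
\item {\bf Q1. Slack}: Are all the terms of the union bound needed?
\item {\bf Q2. Tightness}: Could a longer proof give a better ratio?
\end{itemize}

\subsection{Q1. Slack}
We can always spare $N-1$ terms.

\begin{theorem}[Size-dependent Guarantee]
\label{thm:refined}
Every subtensor $\Sub$ with $s=|V(\Sub)|\ge N$ satisfies
\[
\rho(\Sub)\le\theta N\,\frac{s-N+1}{s}\,\rho(\tilde\B).
\]
\end{theorem}
\begin{proof}
If some $\Sub_n$ is empty, then $M_\Sub=0$. Otherwise, mark the value of each $\Sub_n$ that is deleted last. Once the earliest of these $N$ values is deleted, no tuple of $\Sub$ remains. Hence the other $N-1$ marked values can be omitted from the sum in Eq.~\eqref{eq:cover}, which gives $M_\Sub\le(s-N+1)\,\theta\rho(\tilde\B)$.
\end{proof}

\subsection{Q2. Tightness}
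For $N\ge2$, nothing more can be gained at any size.

\begin{theorem}[Matching Instances]
\label{thm:tight}
For all $N\ge2$, $\theta\ge1$, and $s\ge N$, the factor in Theorem~\ref{thm:refined} cannot be decreased. Consequently, neither can the factor $\theta N$ in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Put $m=s-N+1$. Let $\Sub$ consist of $m$ tuples of measure $\theta$ that have distinct values in dimension $1$ and agree in every other dimension. Then $|V(\Sub)|=s$ and $\rho(\Sub)=\theta Nm/s$. Form $\R$ by adding $p\ge\theta m$ tuples of measure $1$, each with $N$ new values.

The first iteration chooses dimension $1$. Indeed, this is the unique largest dimension if $m>1$, and all dimensions are symmetric if $m=1$. Its slices have masses in $[1,\theta]$, so the threshold is at least $\theta$, and this iteration deletes every tuple.

Initially $M_\B/|V(\B)|=(p+\theta m)/(Np+s)<1$. Each deletion in the first iteration removes one value and at least one unit of mass, so it lowers this ratio. Afterwards the mass is $0$. Thus $\tilde\B=\R$, and
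\[
\rho(\tilde\B)=\frac{N(p+\theta m)}{Np+s}\longrightarrow1\qquad(p\to\infty).
\]
Hence $\rho(\Sub)/\rho(\tilde\B)\to\theta N(s-N+1)/s$. Letting $s\to\infty$ gives the second assertion.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The accuracy of \dcube{} follows from covering a subtensor by the slices deleted with its values. This proof is:
\begin{itemize}
\item {\bf Short:} It consists of Eqs.~\eqref{eq:slice} and~\eqref{eq:cover}.
\item {\bf Complete:} It gives the guarantee of Shin et al.\ with no added hypothesis (Theorem~\ref{thm:main}).
\item {\bf Sharp:} With $N-1$ terms omitted, it gives the exact worst-case ratio for $N\ge2$ (Theorems~\ref{thm:refined} and~\ref{thm:tight}).
\end{itemize}

\end{document}
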